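# Critical size and worst-case losses of droop-controlled microgrids with non-uniform lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the transient power losses of a droop-controlled microgrid can be guaranteed to be finite if the lines' resistance-to-reactance ratios are only known to lie in an interval $[\alpha_-,\alpha_+]$. We consider identical inverters with cross-coupled frequency and voltage dynamics, linearized at a flat operating point, and static lines of arbitrary susceptance. For every connected graph, we give a necessary and sufficient condition for all such networks on that graph to be stable. For the line graph and the complete graph on $N$ nodes, it reads
$$\alpha_+^2+(\alpha_+-\alpha_-)^2\cot^2(\pi/N)\le k_Q/(k_P\tau_Q),$$
where $k_P,k_Q$ are the droop gains and $\tau_Q$ is the reactive power filter constant. The worst graphs are exactly those with a Hamiltonian path, and the star is a best one. Any nonzero spread in the ratios therefore gives a finite size beyond which every topology carries an unstable network, which we construct using strong lines. Below the threshold, we bound the worst-case $\mathcal H_2$ losses from both sides. For the worst graphs, the bounds agree up to a factor that depends only on $\alpha_+$.

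## I. Introduction

Inverters in a microgrid stay synchronized by exchanging power over lines whose resistance is seldom negligible. The resistance dissipates part of that power. It also couples the frequency and voltage loops, which droop control treats as separate.

The dissipation was quantified as an $\mathcal H_2$ norm by Bamieh and Gayme [2]. Tegling, Gayme and Sandberg [1] extended this measure to inverters with variable voltages, using the model of [3]. For lines with a common resistance-to-reactance ratio $\alpha$, they found that the cross-couplings change the losses by a relative amount of order $\alpha^2$. On large complete graphs, their expansion sums to the factor $(1-\kappa\alpha^2)^{-1}$, where $\kappa=k_P\tau_Q/k_Q$. Their numerical results suggest that no topology does worse.

A common ratio makes the conductance and susceptance matrices proportional, so that the dynamics split into independent modes. Exact stability results rest on similar assumptions. The criterion of [4] is for lossless networks. That of [5], which includes line dynamics, is exact for uniform ratios, and the other exact criteria surveyed in [4] also assume lossless or uniform lines. Phase and multiplier methods [6], [7] allow non-uniform lines and give sufficient conditions. It has thus been unclear how much non-uniformity a network can tolerate.

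In the present work, we answer this question exactly for the linearized model of [1]. We fix the graph and the identical inverters, let the susceptances be arbitrary, and let the ratios vary in $[\alpha_-,\alpha_+]$. Our main result is that all these networks are stable if and only if
$$\rho:=\kappa\left[\alpha_+^2+(\chi^2-1)(\alpha_+-\alpha_-)^2\right]\le1, \tag{1}$$
where $\chi$ is a graph invariant defined through spanning trees. On $N$ nodes, $\chi$ ranges from about $\sqrt N/2$ to exactly $1/\sin(\pi/N)$. The tolerable spread of ratios therefore shrinks at a rate between $N^{-1/2}$ and $N^{-1}$. We also show that the worst-case losses grow as $(1-\rho)^{-1}$ near the threshold.

Conceptually, this is a scale fragility in the sense of [8], where it is exhibited for consensus dynamics. Here it occurs on undirected graphs, including the complete graph, and is caused by the two Laplacians failing to commute.

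Section II gives the model and Section III the performance measure. Section IV contains the main results. Section V derives exact thresholds for rotated droop control and for non-identical inverters, and Section VI concludes.

## II. Problem setup

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected graph with $N\ge2$ nodes, each holding an inverter. Line $\ell$ has susceptance $b_\ell$ and conductance $g_\ell=\alpha_\ell b_\ell$. Fix $0\le\alpha_-\le\alpha_+$ and put $\Delta=\alpha_+-\alpha_-$. A network on $\mathcal G$ is *admissible* if $b_\ell>0$ and $\alpha_\ell\in[\alpha_-,\alpha_+]$ for all $\ell\in\mathcal E$.

### A. Inverter model and power flows

Let $L_B,L_G$ be the Laplacians with weights $b_\ell,g_\ell$, and let $\bar b\ge0$ be the shunt susceptance. In the convention of [1], the power injections linearized at equal phases and unit voltages are
$$P=L_B\delta-L_GV,\qquad Q=2\bar bV+L_BV+L_G\delta,$$
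where $\delta,V$ are the phase and voltage deviations. With droop gains $k_P,k_Q>0$ and filter constants $\tau_P,\tau_Q>0$, the closed loop is
$$\begin{aligned}m\ddot\delta+d\dot\delta+L_B\delta-L_GV&=\mathrm w^\omega/k_P,\\ e\dot V+cV+L_BV+L_G\delta&=\mathrm w^V/k_Q.\end{aligned}\tag{2}$$
Here $\mathrm w=(\mathrm w^\omega,\mathrm w^V)$ is the disturbance, and
$$m=\frac{\tau_P}{k_P},\quad d=\frac1{k_P},\quad e=\frac{\tau_Q}{k_Q},\quad c=\frac1{k_Q}+2\bar b,\quad \kappa=\frac ed.$$
The network is *stable* if the zero eigenvalue due to uniform phase shifts is simple and all other eigenvalues have negative real parts.

### B. LTI system formulation

The network averages decouple in (2), with eigenvalues $0,-d/m,-c/e$. We therefore work on $\mathcal X=\mathbf 1^\perp$, complexified when needed. Let $B,G$ be the restrictions of $L_B,L_G$ to $\mathcal X$, and set
$$T=B^{-1}G.$$
We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $|x|_B^2=x^*Bx$. The spectrum of $T$ lies in $[\alpha_-,\alpha_+]$, but $T$ need not be symmetric and its norm can be much larger.

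Put $p=-ms^2-ds$ and $z=es+c$. With a forcing $w$ in the first equation only, (2) becomes
$$B(\delta-TV)=p\delta+w,\qquad B(V+T\delta)=-zV. \tag{3}$$
Eliminating $V$ gives $Z(s)\delta=w$, where
$$Z(s)=-pI+B+G(B+zI)^{-1}G.$$
Multiply the equations in (3) by $\delta^*$ and $V^*$, conjugate the second, and add. The cross terms cancel, leaving
$$W:=|\delta|_B^2+|V|_B^2=p|\delta|^2-\bar z|V|^2+\delta^*w. \tag{4}$$

## III. System performance

As in [1], let $H$ be the map from $\mathrm w$ to $(L_G^{1/2}\delta,L_G^{1/2}V)$. For a stable network driven by unit white noise, the expected resistive losses are
$$\|H\|_2^2=\lim_{t\to\infty}\mathbb E\,[\delta^TL_G\delta+V^TL_GV].$$
When all admissible networks on $\mathcal G$ are stable, we denote by $\mathcal L(\mathcal G)$ the supremum of $\|H\|_2^2$ over them. It will be compared with
$$J=\alpha_+(J_P+J_Q),\qquad J_P=\frac1{2k_P},\quad J_Q=\frac1{2\tau_Qk_Q}.$$
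This is the loss per mode that the decoupled analysis of [1] gives for a strongly connected network with uniform ratio $\alpha_+$.

## IV. Analysis of cross-coupled microgrid dynamics

Orient the lines, and let $\nabla_\ell x$ be the difference of $x$ across line $\ell$. For a spanning tree $\mathcal T$ of $\mathcal G$ and a subset $\mathcal S$ of its edges, define $\Pi_{\mathcal T,\mathcal S}x$ as the unique $y\in\mathcal X$ with
$$\nabla_\ell y=\nabla_\ell x\ \ (\ell\in\mathcal S),\qquad \nabla_\ell y=0\ \ (\ell\in\mathcal T\setminus\mathcal S).$$
This map is a projection on $\mathcal X$, in general an oblique one. The invariant in (1) is
$$\chi=\chi(\mathcal G)=\max_{\mathcal T,\mathcal S}\|\Pi_{\mathcal T,\mathcal S}\|\ \ge1.$$

### A. Eigenvalues and stability

**Theorem 1.** *All admissible networks (2) on $\mathcal G$ are stable if and only if $\rho\le1$. If $\rho>1$, some admissible network has an eigenvalue with positive real part.*

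The proof uses four lemmas. The first reduces $T$ to trees.

**Lemma 2.** *$T$ is a convex combination of the maps $\alpha_-I+\Delta\Pi_{\mathcal T,\mathcal S}$. In particular, $\|T-\alpha_-I\|\le\Delta\chi$ and $\|\alpha_+I-T\|\le\Delta\chi$.*

*Proof.* We use the classical representation of a least squares solution as an average of basic solutions [9]. Let $A$ be the edge-node incidence matrix with one node's column removed, and let $r_\ell=\alpha_\ell\nabla_\ell x$. Shifted to vanish at that node, $y=Tx$ solves
$$A^T\mathrm{diag}(b)Ay=A^T\mathrm{diag}(b)r.$$
By Cramer's rule and the Cauchy–Binet formula, $y$ is the average of $A_{\mathcal T}^{-1}r_{\mathcal T}$ over spanning trees, with weights proportional to $\prod_{\ell\in\mathcal T}b_\ell$.

Each tree's contribution is affine in the ratios. It is therefore a convex combination of its values for ratios in $\{\alpha_-,\alpha_+\}$, which are the stated maps. The last bound uses $I-\Pi_{\mathcal T,\mathcal S}=\Pi_{\mathcal T,\mathcal T\setminus\mathcal S}$. ∎

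A bound on $\|T\|$ alone does not reach the threshold (1). We instead introduce
$$F=\alpha_+I-T,\qquad R=(T-\alpha_-I)^T(T-\alpha_-I)+(\alpha_+^2-\Delta^2)I.$$
Since $\alpha_+^2-\Delta^2=\alpha_-^2+2\alpha_-\Delta$, expansion and Lemma 2 give
$$|Tx|^2=x^*Rx-2\alpha_-\mathrm{Re}\,(Fx)^*x,\qquad \kappa R\preceq\rho I. \tag{5}$$
The next lemma shows that the dynamics control the indefinite term in (5).

**Lemma 3.** *Let (3) hold with $\mathrm{Re}\,p>0$ and $\mathrm{Re}\,z>0$. Put $\xi=w/p$ and*
$$Y=|V|^2-\delta^*R\delta-2\alpha_-\mathrm{Re}\,(F\delta)^*\xi.$$
*Then:*

*(i) $Y\le2\alpha_-\Delta\chi\,|\delta|\,|\delta+\xi|$.*

*(ii) If $\alpha_-\Delta|V|_B^2<2\,\mathrm{Re}\,p\,|V|^2$, then $Y<0$.*

*Proof.* Let $\eta=zB^{-1}V$. Then $T\delta=-V-\eta$ and $\mathrm{Re}\,V^*\eta\ge0$, so
$$|V|^2+|\eta|^2\le|T\delta|^2. \tag{6}$$
With (5), this gives
$$Y\le-|\eta|^2-2\alpha_-\mathrm{Re}\,(F\delta)^*(\delta+\xi), \tag{7}$$
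and (i) follows.

For (ii), define $[x,y]=(Fx)^*By=x^*(\alpha_+B-G)y$. This Hermitian form satisfies $0\le[x,x]\le\Delta|x|_B^2$ and $[x,Ty]=[Tx,y]$. By (3), $p(\delta+\xi)=B(\delta+T^2\delta+T\eta)$, so
$$p\,(F\delta)^*(\delta+\xi)=[\delta,\delta]+[T\delta,T\delta]+[T\delta,\eta].$$
Write $a=[T\delta,T\delta]^{1/2}$. Dividing by $p$, applying Cauchy–Schwarz and minimizing over $a$, we get
$$\mathrm{Re}\,(F\delta)^*(\delta+\xi)\ge\frac{\mathrm{Re}\,p}{|p|^2}a^2-\frac{a\,[\eta,\eta]^{1/2}}{|p|}\ge-\frac{\Delta|\eta|_B^2}{4\,\mathrm{Re}\,p}.$$
The hypothesis implies $V\ne0$. The moments $M_k=V^*B^kV$ are log-convex in $k$, so
$$\frac{|\eta|_B^2}{|\eta|^2}=\frac{M_{-1}}{M_{-2}}\le\frac{M_1}{M_0}=\frac{|V|_B^2}{|V|^2}.$$
Substituting in (7) yields
$$Y\le|\eta|^2\left(\frac{\alpha_-\Delta|V|_B^2}{2\,\mathrm{Re}\,p\,|V|^2}-1\right)<0.\qquad∎$$

The remaining two lemmas construct unstable networks. On a tree, each $x\in\mathcal X$ determines unique line flows $f_\ell(x)$ such that
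$$x^Tv=\sum_\ell f_\ell(x)\nabla_\ell v\qquad\text{for all }v.$$
Also, on a tree $\nabla_\ell Tx=\alpha_\ell\nabla_\ell x$. Thus $T$ does not depend on the susceptances, and $\tilde B:=B+GT$ is the Laplacian with weights $b_\ell(1+\alpha_\ell^2)$.

**Lemma 4.** *Fix a tree and its ratios. Let $u\in\mathcal X$ be a real unit vector with $f_\ell(u)\nabla_\ell u\ge0$ for all $\ell$. Then there are unit vectors $u'$ arbitrarily close to $u$, and corresponding positive susceptances, such that $1$ is a simple eigenvalue of $\tilde B$ with eigenvector $u'$.*

*Proof.* Orient each edge so that $f_\ell(u)\ge0$ and $\nabla_\ell u\ge0$. The map $\nabla:\mathcal X\to\mathbb R^{N-1}$ is bijective, and $f(x)=\Gamma\nabla x$ for a positive definite Gram matrix $\Gamma$.

A minimizer $g$ of $g^T\Gamma g$ on the probability simplex satisfies $(\Gamma g)_\ell\ge g^T\Gamma g>0$ for all $\ell$. Perturbing $g$, we obtain $v\in\mathcal X$ with $\nabla v$ and $f(v)$ strictly positive. Add a small positive multiple of $v$ to $u$, perturb within $\mathcal X$ so that no entry vanishes, and normalize. The resulting $u'$ has strictly positive flows and differences. Choosing
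$$b_\ell(1+\alpha_\ell^2)=f_\ell(u')/\nabla_\ell u'$$
gives $\tilde Bu'=u'$.

Simplicity is a known property of trees [10]. If $\tilde Bx=x$, the edge flow $b_{ik}(1+\alpha_{ik}^2)(u'_ix_k-u'_kx_i)$ has zero divergence, so it vanishes on a tree. Hence $x_i/u_i'$ is constant. ∎

**Lemma 5.** *Let $1$ be a simple eigenvalue of $\tilde B$, with real unit eigenvector $u$, and put $d_u=d(1-\kappa|Tu|^2)$. Multiply all line admittances by $\varepsilon^{-2}$. As $\varepsilon\to0$, the network has an eigenvalue whose real part tends to $-d_u/(2m)$.*

*Proof.* For the scaled network,
$$\begin{aligned}\varepsilon^2Z(\mu/\varepsilon)&=(m\mu^2+\varepsilon d\mu)I+B+G\big(B+(\varepsilon e\mu+\varepsilon^2c)I\big)^{-1}G\\&=m\mu^2I+\tilde B+\varepsilon\mu(dI-eT^TT)+O(\varepsilon^2).\end{aligned}\tag{8}$$
Let $\mu_0=j/\sqrt m$. Near $(\mu,\varepsilon)=(\mu_0,0)$, this matrix has the simple analytic eigenvalue
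$$m\mu^2+1+\varepsilon\mu d_u+O(\varepsilon^2).$$
By the implicit function theorem, it vanishes at $\mu=\mu_0-\varepsilon d_u/(2m)+O(\varepsilon^2)$. ∎

In physical terms, a phase oscillation $u$ drives a voltage oscillation $-Tu$. The lag of the voltage loop feeds this back as a negative damping $e|Tu|^2$.

*Proof of Theorem 1. Sufficiency.* Let $\rho\le1$. Suppose that (3) has a nonzero solution with $w=0$ and $\mathrm{Re}\,s\ge0$. The real part of (4) gives
$$0<W\le\mathrm{Re}\,p\,|\delta|^2.$$
Hence $\delta\neq0$ and $\mathrm{Re}\,p>0$, so $s$ is not real. The imaginary part of (4) then gives $e|V|^2=(d+2m\,\mathrm{Re}\,s)|\delta|^2$, and thus
$$0<|\delta|^2\le\kappa|V|^2. \tag{9}$$
Since $\kappa\alpha_-\Delta\le\kappa\alpha_+^2/4\le1/4$, we obtain $\alpha_-\Delta|V|_B^2\le\frac14\mathrm{Re}\,p\,|V|^2$. Lemma 3(ii) and (5) now give $\kappa|V|^2<\rho|\delta|^2$, contradicting (9).

*Necessity.* Let $\Pi=\Pi_{\mathcal T,\mathcal S}$ attain $\chi$. Take a real unit vector $u$ with $\Pi^T\Pi u=\chi^2u$, and put $y=\Pi u$. For all $x\in\mathcal X$,
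$$\chi^2u^Tx=y^T\Pi x=\sum_{\ell\in\mathcal S}f_\ell(y)\nabla_\ell x.$$
Therefore $f_\ell(u)=f_\ell(y)/\chi^2$ on $\mathcal S$, and $f_\ell(u)=0$ on the rest of $\mathcal T$. In particular, $u^T\Pi u=1$.

If $f_\ell(y)\nabla_\ell u<0$ for some $\ell\in\mathcal S$, removing $\ell$ would give a projection $\Pi'$ with $y^T\Pi'u>\chi^2=\chi|y|$. This contradicts the definition of $\chi$. So $u$ satisfies the hypothesis of Lemma 4.

Assign the ratio $\alpha_+$ to $\mathcal S$ and $\alpha_-$ to the rest of $\mathcal T$. Then $T=\alpha_-I+\Delta\Pi$, and
$$u^TTu=\alpha_+,\qquad \kappa|Tu|^2=\kappa(\alpha_-^2+2\alpha_-\Delta+\Delta^2\chi^2)=\rho. \tag{10}$$
If $\rho>1$, Lemmas 4 and 5 give a network on $\mathcal T$ with an eigenvalue in the open right half plane. It stays there when the other lines of $\mathcal G$ are added with sufficiently small susceptances. ∎

*Remark 1.* Sufficiency holds for all susceptances. The networks that prove necessity have strong lines, possibly much stronger than those of a given installation. After rescaling time, multiplying the admittances by $t$ is equivalent to replacing $(m,c)$ by $(tm,c/t)$. The same instability therefore occurs with bounded susceptances when $m$ is large and $c$ is small.

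### B. $\mathcal H_2$ norm bounds

Put $\rho_0=\kappa\alpha_+^2$. Let $C=1$ if $\alpha_-\Delta=0$, and $C=(3+\alpha_+)^2$ otherwise.

**Theorem 6.** *If $\rho<1$, then*
$$J\max\left\{\frac{N-1}{1-\rho_0},\ \frac{\rho}{1-\rho}\right\}\le\mathcal L(\mathcal G)\le CJ\,\frac{N-1}{1-\rho}. \tag{11}$$

*Proof.* See Appendix. ∎

The first term in the maximum is the large complete graph value from [1]. For $\Delta=0$, it equals $\mathcal L(\mathcal G)$. The second term is the contribution of a single poorly damped mode. It can be arbitrarily large even when $\rho_0$ is small.

### C. Specific network topologies

**Theorem 7.** *Every connected graph on $N\ge2$ nodes satisfies*
$$\frac1N\left\lfloor\frac{(N+1)^2}4\right\rfloor\le\chi^2\le\frac1{\sin^2(\pi/N)}.$$
*The star attains the lower bound. The upper bound is attained if and only if $\mathcal G$ has a Hamiltonian path.*

*Proof.* See Appendix. ∎

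The line graph (that is, the path) and the complete graph are the two extreme cases in [1]. Here they share the same threshold, which is the most restrictive one. The extremal pattern is a feeder whose ratios alternate between $\alpha_-$ and $\alpha_+$.

**Corollary 8.** *Let $\Delta>0$ and $\rho_0<1$, and put $\Lambda=\sqrt{1/\kappa-\alpha_+^2}\,/\Delta$.*

*(i) All admissible networks on all connected $N$-node graphs are stable if and only if $\cot(\pi/N)\le\Lambda$.*

*(ii) Some connected $N$-node graph has all its admissible networks stable if and only if $\lfloor(N-1)^2/4\rfloor\le\Lambda^2N$.*

*Proof.* Condition (1) is $\chi^2-1\le\Lambda^2$. Apply Theorems 1 and 7. ∎

For large $\Lambda$, the two critical sizes are about $\pi\Lambda$ and $4\Lambda^2$. As an example, take $k_P=1$, $k_Q=2$ and $\tau_Q=0.5$, as in [1, Fig. 3]. If every ratio equals $0.2$, networks of all sizes are stable, and the cross-couplings raise the worst-case losses by about 1%. If the ratios are only known to be *at most* $0.2$, stability is guaranteed on all topologies exactly when $N\le31$. For $N\ge399$, it is guaranteed on none.

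**Theorem 9.** *If $\mathcal G$ has a Hamiltonian path and $\rho<1$, then*
$$\mathcal L(\mathcal G)\le CJ\left(\frac{2(N-1)}{1-\rho_0}+\frac\rho{1-\rho}\right).$$
*The lower bound in (11) is therefore tight to within the factor $3C$.*

*Proof.* See Appendix. ∎

## V. Rotated droop control and non-identical inverters

A common remedy for resistive lines is to rotate the measured powers by a nominal line angle [11]. Suppose that $\bar b=0$ and that the admissible ratios are given by
$$\arctan\alpha_\ell\in[\psi-\varphi,\psi+\varphi]\subset[0,\pi/2).$$
Let the identical inverters droop on the real and imaginary parts of $\exp(-j\psi)(P+jQ)$. This removes the cross-couplings when $\varphi=0$. For $\varphi>0$, a size limit remains.

**Theorem 10.** *Under this control law, all admissible networks on $\mathcal G$ are stable if and only if*
$$\sqrt\kappa\,\tan\varphi\,\big(\chi+\sqrt{\chi^2-1}\big)\le1.$$
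*If $\mathcal G$ has a Hamiltonian path, the condition is $\sqrt\kappa\tan\varphi\le\tan\frac{\pi}{2N}$.*

*Proof.* Since $P+jQ=(L_B+jL_G)(\delta+jV)$, the rotated system has the form (2), with arbitrary positive susceptances and ratios in $[-\tan\varphi,\tan\varphi]$. Lemmas 2, 4 and 5, and inequalities (6) and (9), do not use the signs of the ratios.

In a suitable orthonormal basis, a projection is a direct sum of zeros, ones and blocks $\left(\begin{smallmatrix}1&t\\0&0\end{smallmatrix}\right)$. Hence $\|2\Pi-I\|=\|\Pi\|+\sqrt{\|\Pi\|^2-1}$ for $\Pi\ne0$. By Lemma 2, the largest possible value of $\|T\|$ is
$$\sigma=\tan\varphi\,\big(\chi+\sqrt{\chi^2-1}\big).$$
By (6) and (9), failure of stability requires $\kappa\|T\|^2>1$. This proves sufficiency.

Suppose now that $\kappa\sigma^2>1$. Take a tree and ratios with $\|T\|=\sigma$, a unit vector $u$ with $T^TTu=\sigma^2u$, and $y=Tu$. Then $\sigma^2f_\ell(u)=\alpha_\ell f_\ell(y)$. Reversing the sign of one ratio cannot increase
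$$y^TTu=\sum_\ell\alpha_\ell f_\ell(y)\nabla_\ell u,$$
so every term is nonnegative. Lemmas 4 and 5 now give an unstable network as in Theorem 1. ∎

We next return to conventional droop control and allow the inverters to differ.

**Theorem 11.** *Fix $N\ge2$ and $\alpha,\kappa>0$. Consider all connected $N$-node networks with positive susceptances, ratios in $[0,\alpha]$, shunts $\bar b_i\ge0$, and positive inverter parameters satisfying*
$$\big(\max_ik_{P_i}\big)\big(\max_i\tau_{Q_i}/k_{Q_i}\big)\le\kappa.$$
*They are all stable if and only if $\sqrt\kappa\,\alpha\le\sin\frac{\pi}{2N}$.*

*Proof.* See Appendix. ∎

For identical inverters and shunts, the corresponding condition is $\sqrt\kappa\,\alpha\le\sin(\pi/N)$. With ratios in $[0,\alpha]$, heterogeneity of this kind thus halves the guaranteed network size.

## VI. Summary and conclusions

For the linearized, cross-coupled droop model with identical inverters, we have found the exact spread of resistance-to-reactance ratios that each topology tolerates when susceptances are arbitrary. We have also identified the extremal topologies and bounded the worst-case losses up to the threshold.

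Uniform ratios turn out to be a singular case. With any fixed nonzero spread, no fixed tuning of this controller guarantees stability at all sizes. The quantity $k_Q/(k_P\tau_Q)$ must grow at least linearly in $N$, and quadratically on line graphs and complete graphs. Line dynamics, loaded operating points and exact thresholds under an upper bound on the susceptances are not covered here.

## Appendix

### Proof of Theorem 6

Let $n=N-1$, $\Phi=Z^{-1}$ and $\Psi=-(B+zI)^{-1}G\Phi$. By Theorem 1, these transfer matrices are stable, and $\Phi^T=\Phi$. If the right-hand sides of (2) are called $w_1,w_2$, then
$$\delta=\Phi w_1-\Psi^Tw_2,\qquad V=(B+zI)^{-1}(w_2-G\delta). \tag{12}$$
The noises $w_1,w_2$ have intensities $2dJ_P$ and $2eJ_Q$. For functions of $s=j\Omega$, write
$$\mathcal I[g]=\frac{md}\pi\int_{\mathbb R}\Omega^2g\,\mathrm d\Omega,\qquad K=\mathcal I\big[\|\Phi\|_{\mathrm F}^2\big],$$
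where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

*Step 1: an identity.* Let $w\in\mathcal X$ be a real unit vector, and put $\delta=\Phi w$, $V=\Psi w$. The imaginary part of (4) gives
$$d\,\Omega^2(|\delta|^2-\kappa|V|^2)=\mathrm{Re}\,(s\,w^T\Phi w).$$
A stable, strictly proper, real rational function $g$ satisfies $\frac1\pi\int\mathrm{Re}\,g(j\Omega)\,\mathrm d\Omega=\lim_{s\to\infty}sg(s)$. Since $s^2\Phi\to I/m$,
$$\mathcal I\big[|\delta|^2-\kappa|V|^2\big]=1. \tag{13}$$
Summing over an orthonormal basis gives $\kappa\,\mathcal I[\|\Psi\|_{\mathrm F}^2]=K-n$. By (12), the stationary process on $\mathcal X$ therefore has
$$m\,\mathbb E|\dot\delta|^2=J_PK+J_Q(K-n).$$
Stationarity of $\mathbb E|\delta|^2$, $\mathbb E\,\delta^T\dot\delta$ and $\mathbb E|V|^2$ gives
$$\mathbb E[\delta^TB\delta-\delta^TGV]=m\,\mathbb E|\dot\delta|^2,\qquad \mathbb E[V^T(B+cI)V+V^TG\delta]=nJ_Q.$$
Adding these, we find
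$$\mathbb E\big[|\delta|_B^2+|V|_B^2+c|V|^2\big]=(J_P+J_Q)K. \tag{14}$$
Since $G\preceq\alpha_+B$, it follows that $\|H\|_2^2\le JK$.

*Step 2: a bound for each input direction.* We claim that, for $\delta=\Phi w$ as above,
$$\mathcal I\big[\delta^*(I-\kappa R)\delta\big]\le C. \tag{15}$$
For $\Omega\ne0$ we have $\mathrm{Re}\,p=m\Omega^2>0$, so Lemma 3 applies. By (13), the left side of (15) equals
$$1+2\kappa\alpha_-\mathrm{Re}\,\mathcal I[\xi^*F\delta]+\kappa\,\mathcal I[Y]. \tag{16}$$
If $\alpha_-\Delta=0$, then $\alpha_-F=0$ and $Y\le0$, which proves the claim in that case. In general,
$$2\kappa\alpha_-\Delta\chi\le\kappa(\alpha_-^2+\Delta^2\chi^2)\le\rho<1. \tag{17}$$
We show in two cases that
$$\kappa Y\le(2+\alpha_+)(3+\alpha_+)|\xi|^2. \tag{18}$$

Suppose first that $m\Omega^2|\delta|<1$. Then (4) gives $W\le2|\delta|$. Multiplying the first equation of (3) by $\delta^*$ and taking imaginary parts gives
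$$d|\Omega||\delta|^2\le|\delta^*GV|+|\delta|\le\tfrac12\alpha_+W+|\delta|\le(1+\alpha_+)|\delta|.$$
Hence $|p||\delta|\le2+\alpha_+$, that is, $|\delta|\le(2+\alpha_+)|\xi|$. Lemma 3(i) and (17) give (18).

Suppose next that $m\Omega^2|\delta|\ge1$. Then $W\le2m\Omega^2|\delta|^2$. If the hypothesis of Lemma 3(ii) holds, $Y<0$. Otherwise $|V|^2\le\alpha_-\Delta|\delta|^2\le q/2$, where $q=\delta^*R\delta$. Moreover,
$$\alpha_-|F\delta|\le\alpha_-|(T-\alpha_-I)\delta|+\Delta\alpha_-|\delta|\le\alpha_+\sqrt q.$$
Thus $Y\le-q/2+2\alpha_+\sqrt q\,|\xi|\le2\alpha_+^2|\xi|^2$, and (18) follows from $\kappa\alpha_+^2<1$.

Direct integration gives $\mathcal I[|\xi|^2]=1$. On the imaginary axis, $\Omega^2/\bar p=s/(ms-d)$. With $s_0=d/m$, Cauchy's formula in the right half plane gives
$$\mathcal I[\xi^*F\delta]=-2ds_0\,w^TF\Phi(s_0)w.$$
Since $Z(s_0)\succeq2ds_0I$, this has modulus at most $\|F\|\le\Delta\chi$. So (16) is at most $2+(2+\alpha_+)(3+\alpha_+)\le(3+\alpha_+)^2$, proving (15).

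*Step 3: the upper bound.* Use a real orthonormal eigenbasis of $I-\kappa R$, with eigenvalues $t_i\ge1-\rho$. By (15), $\sum_it_i\,\mathcal I[|\Phi_{ik}|^2]\le C$ for each $k$. Divide by $t_k$ and sum over $k$. Since $\Phi_{ik}=\Phi_{ki}$ and $t_i/t_k+t_k/t_i\ge2$, we obtain $K\le C\sum_kt_k^{-1}$. Hence
$$\|H\|_2^2\le CJ\,\mathrm{tr}\,(I-\kappa R)^{-1}\le\frac{CJn}{1-\rho}. \tag{19}$$

*Step 4: the lower bounds.* Consider the scaled network of Lemma 5 with $d_u>0$, at $s=\mu_0/\varepsilon+j\nu$ for fixed real $\nu$. By (8),
$$\varepsilon^{-1}\Phi(s)\to\frac{uu^T}{\mu_0(d_u+2jm\nu)}. \tag{20}$$
By (12), the transfer matrix from $(w_1,w_2)$ to $(\delta,V)$, divided by $\varepsilon$, has the same limit with $uu^T$ replaced by $\binom u{-Tu}\binom u{Tu}^T$. The output weight is $\varepsilon^{-1}G^{1/2}$, and
$$u^T(G+T^TGT)u=u^T\tilde BTu=u^TTu.$$
Apply Fatou's lemma at this resonance and its complex conjugate, using $\int(d_u^2+4m^2\nu^2)^{-1}\mathrm d\nu=\pi/(2md_u)$. This gives
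$$\liminf_{\varepsilon\to0}\|H\|_2^2\ge u^TTu\;\frac{J_P+\kappa|Tu|^2J_Q}{1-\kappa|Tu|^2}.$$
By Lemma 4, $u$ can approach the vector in (10). The norm is continuous at stable networks, so the remaining lines of $\mathcal G$ can be added with small susceptances. Therefore
$$\mathcal L(\mathcal G)\ge\frac{\alpha_+(J_P+\rho J_Q)}{1-\rho}\ge\frac{J\rho}{1-\rho}.$$

Finally, set all ratios to $\alpha_+$ and let the smallest eigenvalue $\lambda_{\min}$ of $B$ tend to infinity. The system splits into $n$ scalar modes of the form in Lemma 5, each with $d_u=d(1-\rho_0)$. By (20) and Fatou's lemma, $\liminf K\ge n/(1-\rho_0)$. By (14), $\|H\|_2^2\ge JK/(1+c/\lambda_{\min})$, which gives the other lower bound. ∎

### Proof of Theorem 7

For $N=2$ we have $\chi=1$, so assume $N\ge3$. Fix $\Pi=\Pi_{\mathcal T,\mathcal S}$. Its range $\mathcal Y$ consists of the vectors in $\mathcal X$ that are constant on each component of the forest $(\mathcal N,\mathcal T\setminus\mathcal S)$. Its kernel $\mathcal Y'$ is described in the same way by $(\mathcal N,\mathcal S)$. The orthogonal projections onto these spaces average over the respective components.

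As for any nonzero projection,
$$\|\Pi\|=\max_{0\ne y\in\mathcal Y}\frac{|y|}{\mathrm{dist}(y,\mathcal Y')}. \tag{21}$$
Its singular values above $1$ are $1/\sin\theta_k$, where $\theta_1\le\theta_2\le\cdots$ are the principal angles between $\mathcal Y$ and $\mathcal Y'$ that lie in $(0,\pi/2)$.

*Upper bound.* We use Friedlander's theorem [12]. On a finite connected metric graph of total length $L$, let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $-\mathrm d^2/\mathrm dt^2$ with continuity and Kirchhoff vertex conditions. Then $\lambda_k\ge(\pi k/2L)^2$ for $k\ge2$, and equality for $k=2$ holds only for a segment.

Form a bipartite graph whose vertices are the components of the two forests. Each node of $\mathcal N$ contributes one edge of unit length, joining the two components that contain it. This graph is connected, has $N+1$ vertices and has total length $N$.

A pair of principal vectors with angle $\theta$ defines a function $\phi$ on its vertices, whose average over the neighbors of any vertex $a$ is $\phi_a\cos\theta$. Following von Below [13], extend $\phi$ to each edge $ab$ by
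$$\phi(t)=\frac{\phi_a\sin(\theta(1-t))+\phi_b\sin(\theta t)}{\sin\theta},\qquad 0\le t\le1.$$
The outgoing derivatives at $a$ are $\theta(\phi_b-\phi_a\cos\theta)/\sin\theta$, and they sum to zero. So $\phi$ is an eigenfunction with eigenvalue $\theta^2$. Independent pairs give independent eigenfunctions, and hence
$$\theta_k\ge\frac{(k+1)\pi}{2N}. \tag{22}$$
The case $k=1$ is the upper bound. Equality forces the bipartite graph to be a path, so every component has at most two nodes. Then $\mathcal T$ has maximum degree two and is a Hamiltonian path.

Conversely, let $\mathcal S$ consist of every second edge of a Hamiltonian path. The bipartite graph is then a path with vertices $0,\dots,N$. The function $\phi_k=\cos(k\pi/N)$ satisfies the averaging relation with $\theta=\pi/N$. The two node vectors $y,y'$ that it defines obey $\mathbf 1^Ty=\cos\theta\,\mathbf 1^Ty'$ and $\mathbf 1^Ty'=\cos\theta\,\mathbf 1^Ty$. Both therefore lie in $\mathcal X$, and $\pi/N$ is a principal angle.

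*The star.* Let $|\mathcal S|=k\ge1$. Up to an added constant, $y\in\mathcal Y$ equals a vector $x\in\mathbb R^k$ on the leaves of $\mathcal S$ and vanishes elsewhere. The squared ratio in (21) is
$$\frac{|x|^2-(\mathbf 1^Tx)^2/N}{|x|^2-(\mathbf 1^Tx)^2/(k+1)}\le\frac{(k+1)(N-k)}N,$$
with equality for constant $x$. The maximum over $k$ occurs at $k=\lfloor N/2\rfloor$ and equals the stated lower bound.

*Lower bound.* Take any spanning tree, and put $k=\lfloor N/2\rfloor$ and $h=(N-1)/2$. Let $v$ be a centroid, so that each component of $\mathcal T-v$ has at most $k$ nodes. Call these components branches.

Suppose that some union $A$ of branches has exactly $k$ nodes. Let $\mathcal S$ be the tree edges within $A\cup\{v\}$, and let $y$ be the centered indicator of $A$. Then (21) gives $\|\Pi\|^2\ge(k+1)(N-k)/N$, as required.

Otherwise, let $A_1$ be an inclusion-maximal union of branches with fewer than $k$ nodes. Take another branch, and remove its node $v'$ adjacent to $v$ to obtain $A_2$. The sizes $a_i=|A_i|$ satisfy $a_i\le k-1<h$ and $a_1+a_2\ge k\ge h$. In particular, both are positive.

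Let $\mathcal S$ be the tree edges within $A_1\cup\{v\}$ or within $A_2\cup\{v'\}$. Let $y$ be the centered version of $\sum_i\zeta_i\sqrt{1+1/a_i}\,\mathbf 1_{A_i}$. Then $y\in\mathcal Y$, $\mathrm{dist}(y,\mathcal Y')=|\zeta|$, and
$$N|y|^2=(h+1)^2|\zeta|^2-\sum_i(h-a_i)^2\zeta_i^2-2r\zeta_1\zeta_2,$$
where
$$r=\sqrt{a_1(a_1+1)a_2(a_2+1)}\ge a_1a_2\ge(h-a_1)(h-a_2).$$
The choice $\zeta=(h-a_2,\,a_1-h)$ gives $N|y|^2\ge(h+1)^2|\zeta|^2$. Hence $\|\Pi\|^2\ge(N+1)^2/(4N)$. ∎

### Proof of Theorem 9

The trace in (19) is the sum of
$$g(x)=(1-\rho_0+\kappa\Delta^2-\kappa x^2)^{-1}$$
over the singular values $x$ of $T-\alpha_-I$. The function $g$ is convex and increasing on $[0,\Delta\chi]$. By Ky Fan's singular value inequalities, the sum is therefore convex on matrices of norm at most $\Delta\chi$. By Lemma 2, it suffices to bound it at the matrices $\Delta\Pi$.

The largest singular value contributes at most $1/(1-\rho)=1+\rho/(1-\rho)$. Since $x\cot x$ decreases on $(0,\pi/2]$, (22) shows that each other singular value $\sigma$ of $\Pi$ satisfies
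$$\sigma^2-1\le\tfrac49\cot^2(\pi/N)=\tfrac49(\chi^2-1).$$
Its contribution is at most $\big(1-\rho_0-\frac49(\rho-\rho_0)\big)^{-1}\le2/(1-\rho_0)$. There are $N-2$ such terms, and the result follows. ∎

### Proof of Theorem 11

Let $M,D,E$ be the diagonal matrices of the $m_i,d_i,e_i$. Put $B_c=L_B+\mathrm{diag}(c_i)$, and let $T=B_c^{-1}L_G$ act on $\mathbb C^N$.

*Sufficiency.* Add a ground node, joined to each node $i$ by a line of susceptance $c_i$ and ratio zero. The proof of Lemma 2 expresses $T/\alpha$ as a convex combination of maps $x\mapsto y$ of the following kind. There is a spanning forest of $\mathcal G$ with one root per component, and a subset $\mathcal S$ of its edges. The vector $y$ vanishes at the roots, $\nabla_\ell y=\nabla_\ell x$ on $\mathcal S$, and $\nabla_\ell y=0$ on the other forest edges.

Take two copies of the forest and of $\mathcal S$, and join all the roots by a path of new edges. This gives a tree on $2N$ nodes whose projection maps $(x,-x)$ to $(y,-y)$. By Theorem 7,
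$$\|T\|\le\alpha\big/\sin\tfrac{\pi}{2N},$$
so the stated condition implies $\kappa\|T\|^2\le1$.

A mode with eigenvalue $s$ satisfies the analogue of (4),
$$\delta^*(s^2M+sD+L_B)\delta+V^*(\bar sE+B_c)V=0.$$
This excludes real $s>0$, and for $s=0$ it leaves only the uniform phase shift. That mode has no generalized eigenvector. Such a vector would have frequency component $\mathbf 1$, and summing the active power equations would give $\mathbf 1^TD\mathbf 1=0$.

For nonreal $s$ with $\mathrm{Re}\,s\ge0$, the imaginary part gives $V^*EV\ge\delta^*D\delta>0$. Since $T\delta=-V-sB_c^{-1}EV$, we obtain
$$(T\delta)^*E(T\delta)>V^*EV\ge\delta^*D\delta.$$
Hence $\kappa\|T\|^2>1$, a contradiction.

*Necessity.* Place identical inverters with $k_P\tau_Q/k_Q=\kappa$ on the path $1,\dots,N$. Give line $(i,i+1)$ the ratio $\alpha$ for odd $i$ and $0$ for even $i$. Scale the admittances by $\varepsilon^{-2}$, and add a shunt at node 1 so that $c_1=c+\varepsilon^{-2}$.

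The expansion (8) then holds on $\mathbb C^N$, with $T$ replaced by $T_0=(L_B+\mathbf e_1\mathbf e_1^T)^{-1}L_G$ and $\tilde B=L_B+L_GT_0$. Here $(T_0x)_1=0$ and $\nabla_\ell T_0x=\alpha_\ell\nabla_\ell x$. Thus $\tilde B$ is again the Laplacian with weights $b_\ell(1+\alpha_\ell^2)$, and Lemmas 4 and 5 apply with $T_0$.

Let $\theta=\pi/(2N)$. Set $u_{i+1}=-u_i=\cos i\theta$ for odd $i<N$, and $u_N=0$ if $N$ is odd. Then $u\in\mathcal X$, with $f_\ell(u)=\nabla_\ell u/2$ on odd lines and $f_\ell(u)=0$ on even lines. Summing differences along the path gives
$$(T_0u)_i=\alpha\,\frac{\sin(2\lfloor i/2\rfloor\theta)}{\sin\theta}.$$
Both $|u|^2$ and $\sum_i\sin^2(2\lfloor i/2\rfloor\theta)$ equal $N/2$, so $|T_0u|=\alpha|u|/\sin\theta$. If $\sqrt\kappa\,\alpha>\sin\theta$, Lemmas 4 and 5, applied to $u/|u|$, give an unstable network. ∎
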